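\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\theoremstyle{definition}
\newtheorem{exx}{Example}
\newenvironment{example}{\begin{exx}}{\hfill$\star$\end{exx}}

\DeclareMathOperator{\td}{td}
\newcommand{\frm}[1]{\langle #1\rangle}

\title{Indistinguishable Trajectories under Faulty Range Measurements:
An Exact Count for Generic Planar Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a vehicle that follows a planar trajectory of known shape and
collects one range from each of $N$ distinct anchors. When all the
readings are correct, four of them generically determine its pose. We
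ask how much of this survives when only $a\ge4$ readings are
guaranteed to be correct and the others are arbitrary. For almost
every placement of the anchors and of the measurement points, we prove
that the largest possible number of poses agreeing with at least $a$
readings is exactly $\lfloor (N-3)/(a-3)\rfloor$. For any distinct
anchors and almost every trajectory, this number is $O(N^2/a^3+N/a)$,
and anchors on a square grid reach this order along every trajectory.
If the trajectory is special as well, then for $a=4$ the number can be
of order $N^3$, although any three readings leave at most six poses.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A mobile robot with odometry knows the shape of its path, but not
where that path lies in the environment. Ranges from fixed anchors
supply the three missing parameters. In practice some ranges are
wrong, because a radio signal has been reflected or an anchor has been
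moved or tampered with. The usual remedy is to look for a pose that
agrees with many of the readings~\cite{ransac}. This is only as
reliable as the list of such poses is short.

In this paper, we determine how long that list can be. The vehicle
collects one range from each of $N$ anchors, at least $a$ readings are
correct, and the others take the least favourable values.

\textbf{Related work:} Riz, Palopoli and Fontanelli~\cite{riz} treat
the trajectory as a rigid body and count the roto-translations that
are compatible with correct intermittent ranges. They show that three
ranges leave several poses, degenerate cases aside, and that four
suitably distributed ranges leave one unless the last measurement
point is on a critical line. They also give pathological trajectories
for any number of anchors. Their bound for three ranges from three
anchors is eight. The sharp value, six, is classical in
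kinematics~\cite{gosselin} and in relative localisation~\cite{zhou}.

For faulty sensors, the conditions for a \emph{unique} solution are
well understood. Tolerating $s$ faults requires the state to remain
determined after any $2s$ sensors are removed. See~\cite{fawzi} for
linear systems and~\cite{zhong} for the position of a single point.
Beyond this threshold one can only return a list.
Carlone~\cite{carlone} gives guarantees for list-decodable geometric
estimation under conditions on the inliers, but does not count the
compatible poses exactly. The direct way to bound their number, by
enumerating triples of readings, gives $6\binom N3/\binom a3$.

The closest sharp results that we know come from coding theory. The
generalised Singleton bound~\cite{shangguan} is attained by generic
Reed--Solomon codes~\cite{bgm}, and this theory extends to other
linear codes defined by polynomials~\cite{bdg}. For such a code of
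length $N$ and dimension $d$, the list size at agreement $a$ is about
$(N-d)/(a-d)$. Squared ranges are linear in seven lifted unknowns. A
linear argument of this type therefore has $d=7$ and gives no bound
for $a\le7$, whereas a pose has only three degrees of freedom.

\textbf{Paper contributions:} Let $L_a$ be the worst-case number of
poses that agree with at least $a$ readings, where $4\le a\le N$. Our
main result, Theorem~\ref{thm:generic}, is that
\begin{equation}
\label{eq:main}
L_a=\left\lfloor\frac{N-3}{a-3}\right\rfloor
\end{equation}
when the anchors and the measurement points are generic. For $a=N$
this is the generic uniqueness found in~\cite{riz}. For $a=4$ it
replaces the cubic bound above by $N-3$. We then measure the cost of
dropping genericity. If only the trajectory is generic, the worst case
over the anchors has order $N^2/a^3+N/a$
(Theorem~\ref{thm:anchors}). If we ask only for a mild regularity
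condition, which keeps the list finite, the worst case for $a=4$ has
order $N^3$ (Theorem~\ref{thm:regular}).

Several tools are borrowed. Counting by transcendence degree is
standard in rigidity theory~\cite{jjs}. The dimensions in
Lemma~\ref{lem:measurement} belong to Burmester's
theory~\cite{bottema}, and the representation of point correspondences
by lines of rigid motions goes back to Elekes and
Sharir~\cite{elekes}. The main new step is
Proposition~\ref{prop:pattern}. It shows that, on a generic layout,
the equations linking any number of poses to the readings behave as
independent constraints.

Section~\ref{sec:problem} sets up the model.
Section~\ref{sec:few} deals with few measurements or few poses.
Section~\ref{sec:faulty} gives the pathological layouts and
proves~\eqref{eq:main}. Section~\ref{sec:anchors} treats arbitrary
anchors, and Section~\ref{sec:conclusions} lists what remains open.

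\section{Background and Problem Formulation}
\label{sec:problem}

We use the rigid-body abstraction of~\cite{riz} and identify the plane
with $\mathbb C$. The anchors $B_1,\dots,B_N$ are known in the world
frame $\frm W$. The measurement points $P_1,\dots,P_N$ are known in
the vehicle frame $\frm V$. A \emph{pose} is a roto-translation
\begin{equation*}
g(P)=wP+z,\qquad |w|=1,\quad z\in\mathbb C,
\end{equation*}
which we regard as the point $(w,z)$ of $\mathbb C^2$. The true pose
is $g_\star$, and $\mathcal P_k=g_\star(P_k)$. The \emph{layout} is
the list of pairs $(B_k,\mathcal P_k)$.

\begin{assumption}[One range per anchor]
\label{ass:distinct}
The anchors are pairwise distinct. At the $k$-th point the vehicle
receives one reading $\rho_k\ge0$, attributed to $B_k$.
\end{assumption}

This is the setting $1+1+\dots+1$ of~\cite{riz}. As there, nothing is
inferred from the absence of a reading. We call
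$M_k=(B_k,P_k,\rho_k)$ the $k$-th \emph{measurement}.

\begin{definition}
A pose $g$ \textbf{explains} $M_k$ if $|g(P_k)-B_k|=\rho_k$. Its
\textbf{consensus} $c(g)$ is the number of measurements it explains.
\end{definition}

\begin{definition}
A layout is \textbf{regular} if
\begin{equation*}
0\ne|\mathcal P_k-\mathcal P_l|\ne|B_k-B_l|\qquad\text{for all }k\ne l.
\end{equation*}
It has a \textbf{generic trajectory} if the $2N$ real coordinates of
the $\mathcal P_k$ are algebraically independent over the field
generated by the coordinates of the anchors. It is \textbf{generic} if
all its $4N$ coordinates are algebraically independent over
$\mathbb Q$.
\end{definition}

Each of these conditions implies the previous one. Almost every layout
is generic and, for fixed anchors, almost every trajectory is generic.

\begin{notation}
For finite lists $U,V$ of numbers, poses or measurements, $\td(U)$ is
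the transcendence degree over $\mathbb Q$ of the field generated by
the real coordinates of $U$, and $\td(U\mid V)=\td(U,V)-\td(V)$.
\end{notation}

Enlarging $V$ cannot increase $\td(U\mid V)$. We will also use the
following standard fact~\cite{bcr}: if $U$ lies in a semialgebraic set
of dimension at most $r$ defined over the field generated by $V$, then
$\td(U\mid V)\le r$.

\subsection{Problem Statement}

Suppose that at most $N-a$ readings are faulty, with $4\le a\le N$.
The poses that the vehicle cannot rule out are exactly those with
$c(g)\ge a$. Given the layout, we want to find
\begin{equation*}
L_a=\sup_{\rho\,:\,c(g_\star)\ge a}\ \#\{g: c(g)\ge a\}.
\end{equation*}
The faulty readings may thus be any nonnegative numbers and may depend
on the layout. For $a=N$, the trajectory is $\operatorname{Ind}(L_N)$
in the notation of~\cite{riz}. A change of the frame $\frm V$ composes
all the poses with one fixed roto-translation. Hence $L_a$ depends
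only on the layout, and we may choose $\frm V$ freely.

\section{Indistinguishability with few measurements or few poses}
\label{sec:few}

We first fix some measurements and ask how free a pose is. The lemma
below is classical~\cite{gosselin,wenger}. We include the proof
because we need it for \emph{all} values of the readings.

\begin{lemma}
\label{lem:pose}
Consider a regular layout with arbitrary readings.
\begin{enumerate}
\item[(i)] At most two poses with a given $w$ explain two given
measurements.
\item[(ii)] At most six poses explain three given measurements.
\item[(iii)] If $g$ explains a list $V$ of $h\le3$ distinct
measurements, then $\td(g\mid V)\le3-h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $w$, the measurement $M_k$ places $z$ on a circle, possibly
of radius zero, with centre $B_k-wP_k$. By regularity these centres
are distinct, which gives (i).

For (ii), number the measurements $1,2,3$ and translate the frames so
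that $P_1=B_1=0$. Put $A_k=wP_k-B_k$. The equations become
$|z|=\rho_1$ and
\begin{equation*}
\bar zA_k+z\bar A_k=h_k:=\rho_k^2-\rho_1^2-|A_k|^2,\qquad k=2,3.
\end{equation*}
They imply $zD=H$, where $D=\bar A_2A_3-\bar A_3A_2$ and
$H=h_2A_3-h_3A_2$. Hence $w$ is a root of
$E=H\bar H-\rho_1^2D\bar D$. With $\bar w=1/w$, all these expressions
are Laurent polynomials in $w$. The exponents of $D$ lie in $[-1,1]$.
Those of $H$ lie in $[-1,2]$, and its coefficients of $w^2$ and
$w^{-1}$ are
\begin{equation*}
P_2P_3(\bar B_2-\bar B_3)\ne0,\qquad B_2B_3(\bar P_3-\bar P_2)\ne0 .
\end{equation*}
So $w^3E$ is a polynomial of degree exactly six. A root with
$D(w)\ne0$ gives at most one pose. If a pose has $D(w)=0$, then
$H(w)=0$, so $w$ is a multiple root, and it gives at most two poses
by (i). This proves (ii).

Finally, the poses explaining $h=0,1,2,3$ given measurements form a
set of dimension at most $3,2,1,0$, respectively, by the above. This
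gives (iii).
\end{proof}

Degeneracies come from \emph{aligned} poses, i.e. poses on a common
complex affine line of $\mathbb C^2$. Such a line is either
\emph{vertical}, with $w$ constant, or a \emph{pivot line}
$z=X-wY$. The poses on a pivot line are those that send $Y$ to $X$. We
call $M_k$ \emph{exceptional} for this line if $P_k=Y$ or $B_k=X$. In
a regular layout, each pivot line has at most two exceptional
measurements.

\begin{lemma}
\label{lem:aligned}
(i) A measurement that is not exceptional for a pivot line is
explained by at most two poses of that line. (ii) In a regular layout,
if three or more aligned poses explain $M$, then at most one other
measurement is explained by three of these poses.
\end{lemma}

\begin{proof}
On the pivot line, the equation of $M_k$ is
$|w(P_k-Y)+X-B_k|=\rho_k$. If $P_k\ne Y$ and $B_k\ne X$, it has at
most two solutions with $|w|=1$, which is (i). In (ii), if the line is
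a pivot line, then $M$ and every other measurement in question are
exceptional. If it is vertical, Lemma~\ref{lem:pose}(i) shows that
there is no other such measurement.
\end{proof}

We now exchange the roles, and ask how free a measurement is once some
poses that explain it are given.

\begin{lemma}
\label{lem:measurement}
Let distinct poses $g_1,\dots,g_j$ explain $M=(B,P,\rho)$. If $j\le3$,
or if $j=4$ and the poses are not aligned, then
$\td(M\mid g_1,\dots,g_j)\le5-j$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, the reading is determined by
$B,P,g_1$, which settles $j=1$. For $j=2$, the polynomial equation
$|g_1(P)-B|^2=|g_2(P)-B|^2$ in $(B,P)$ is not an identity, since it
fails when $B=g_1(P)\ne g_2(P)$.

\paragraph*{Three aligned poses}
On a pivot line, $P=Y$ or $B=X$ by Lemma~\ref{lem:aligned}(i). On a
vertical line, $B-wP$ is the circumcentre of $z_1,z_2,z_3$. In both
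cases $(B,P)$ lies in a set of dimension two determined by the poses.

\paragraph*{Three poses that are not aligned}
The vectors $\xi_i=(1,w_i,z_i)^\top$ form a basis of $\mathbb C^3$.
The numbers
\begin{equation*}
u_i=g_i(P)-B=(-B,P,1)\,\xi_i
\end{equation*}
are therefore not all zero, and each has modulus $\rho$. The ratios
$s=u_2/u_1$ and $t=u_3/u_1$ determine $(-B,P,1)$ up to a factor, so
they determine $B$ and $P$. They lie on the two-dimensional torus
$|s|=|t|=1$.

\paragraph*{Four poses that are not aligned}
We may assume that $g_1,g_2,g_3$ are not aligned, and write
$\xi_4=\sum_{i\le3}\lambda_i\xi_i$. At least two of the $\lambda_i$
are nonzero, because the poses are distinct. The analytic function
$|\lambda_1+\lambda_2s+\lambda_3t|^2$ then has a nonzero nonconstant
Fourier term, so its level sets on the torus have dimension at most
one. Since $|u_4|=|u_1|$, the pair $(s,t)$ lies on the level set of
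value $1$.
\end{proof}

One small configuration needs a separate argument.

\begin{lemma}
\label{lem:five}
If the coordinates of the $B_k$ and $P_k$ are algebraically
independent, then, whatever the readings, five distinct poses cannot
explain four common measurements.
\end{lemma}

\begin{proof}
For $\xi=(1,w,z)^\top$, the matrix $\xi\xi^*$ lies in the
eight-dimensional real space of Hermitian matrices whose first two
diagonal entries are equal. The quantity $|g(P_k)-B_k|^2-\rho_k^2$ is
a linear functional of this matrix. Its terms involving $z$ are
\begin{equation*}
|z|^2+2\operatorname{Re}(w\bar zP_k)-2\operatorname{Re}(\bar zB_k).
\end{equation*}
Any four of the vectors $(1,P_k,B_k)\in\mathbb R^5$ are linearly
independent, so the four functionals have a common kernel of dimension
four. Five matrices $\xi_i\xi_i^*$ in this kernel satisfy a relation
\begin{equation*}
\sum_{i\in I}\lambda_i\xi_i\xi_i^*=\sum_{i\in J}\lambda_i\xi_i\xi_i^*,
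\end{equation*}
with $I,J$ disjoint and nonempty and all $\lambda_i>0$. Comparing
column spaces, $\{\xi_i\}_{i\in I}$ and $\{\xi_i\}_{i\in J}$ have the
same span. One of $I,J$ has at most two elements, so the poses indexed
by $I\cup J$ are aligned. There are at least three of them, since no
two $\xi_i$ are proportional. They explain four common measurements,
contrary to Lemma~\ref{lem:aligned}(ii).
\end{proof}

\section{Indistinguishability with faulty measurements}
\label{sec:faulty}

\subsection{Pathological layouts}

A parameter count suggests that a pose of consensus $a$ uses up $a-3$
of the readings, which would lead to~\eqref{eq:main}. The following
examples show that this count can fail badly.

\begin{example}[Reflection]
\label{ex:reflection}
Let $\sigma_\ell$ be the reflection in a line $\ell$, and fix a line
$\ell_0$ through at least $a$ anchors. For any trajectory, set
\begin{equation*}
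\rho_k=|\sigma_{\ell_0}(\mathcal P_k)-B_k|,\qquad
g_\ell=\sigma_\ell\circ\sigma_{\ell_0}\circ g_\star .
\end{equation*}
The pose $g_\ell$ explains every $M_k$ with $B_k\in\ell$, because
$\sigma_\ell$ fixes $B_k$. Distinct lines give distinct poses, and
$g_{\ell_0}=g_\star$. Hence $L_a$ is at least the number of lines that
contain $a$ or more anchors.

Let the anchors be the grid $\{1,\dots,\nu\}^2$, so that $N=\nu^2$.
The count of its rich lines is the well-known extremal example
for~\cite{st}. Suppose that $a\le\nu/2$ and let
$\mu=\lfloor\nu/(2a)\rfloor$. Take coprime $p,q\in[1,\mu]$ and
integers $1\le x\le p$ and $1\le y\le\nu/2$. The lines through $(x,y)$
with direction $(p,q)$ are distinct, and each contains at least $a$
anchors. At least $\mu^2/2$ pairs $(p,q)$ are coprime, and at most
$\mu^2/4$ have $p\le\mu/4$. Thus
$L_a\ge\lfloor\nu/2\rfloor\mu^3/16$, which is at least a constant
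times $N^2/a^3$.

For every layout we also have $L_a\ge\lfloor N/a\rfloor$, by assigning
disjoint groups of $a$ readings to distinct poses, one of which is
$g_\star$. If $a>\nu/2$, then $N^2/a^3<4N/a$. Therefore, for the grid,
every trajectory and all $4\le a\le N$,
\begin{equation}
\label{eq:grid}
L_a\ge\kappa_1\left(N^2/a^3+N/a\right),
\end{equation}
with an absolute constant $\kappa_1>0$.
\end{example}

\begin{remark}
The reflection also explains Assumption~\ref{ass:distinct}. Suppose
that $p\ge2$ anchors, no three of them collinear, are each heard
twice. Every line through two anchors then gives a pose of consensus
at least four. So the setting $2+2+\dots+2$ admits $\binom p2$ such
poses, even when the anchors and the trajectory are generic.
\end{remark}

\begin{example}[Product]
\label{ex:product}
Avoiding collinear anchors is not enough for a linear bound. Index
$N=a^r$ anchors by $k\in\{1,\dots,a\}^r$. Choose distinct unit numbers
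$w_1=1,w_2,\dots,w_r$. For $j=1,\dots,r$, let $b_j(1)=0$ and choose
$b_j(2),\dots,b_j(a)$ generically. Put
\begin{equation*}
B_k=\sum_jb_j(k_j),\qquad Q_k=\sum_jw_jb_j(k_j).
\end{equation*}
The anchors are a generic linear image of distinct $0/1$ vectors, so
no three are collinear. For any trajectory, take $\frm V=\frm W$ and
$\rho_k=|P_k-Q_k|$. Fix $j$ and all the $k_i$ with $i\ne j$. The pose
\begin{equation*}
w=\bar w_j,\qquad z=\sum_{i\ne j}(1-\bar w_jw_i)\,b_i(k_i)
\end{equation*}
sends $Q_k$ to $B_k$ for all $a$ values of $k_j$, so it explains these
$a$ measurements. These poses are distinct and include the identity
$g_\star$. Hence $L_a\ge ra^{r-1}=(N/a)\log_aN$.
\end{example}

\begin{example}[Ellipse]
\label{ex:ellipse}
We use a known point set with many concyclic
quadruples~\cite{lin}. For $N\ge7$ and $0<\varepsilon<1$, let
$\zeta_k=\exp(2\pi\mathrm ik/N)$ and
\begin{equation*}
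P_k=\zeta_k+\varepsilon/\zeta_k,\qquad B_k=2P_k,\qquad\rho_k=2 .
\end{equation*}
The $P_k$ are distinct points of an ellipse, so the layout is regular
whatever the true pose. Substituting $\zeta+\varepsilon/\zeta$ into
the equation of a circle gives a quartic in $\zeta$ whose leading and
constant coefficients both equal $\varepsilon$. Its roots have product
$1$. Hence any four distinct indices with sum $0$ modulo $N$ give a
circle containing exactly those four points. There are at least
$(N^3-6N^2)/24$ such sets of indices.

If $\varepsilon$ is small enough, each of these circles has radius
$r\in(2/3,2)$. There are then two unit numbers $w$ with $|w-2|=2/r$.
If $O$ is the centre of the circle and $z=-(w-2)O$, we get
\begin{equation*}
|g(P_k)-B_k|=|w-2|\,|P_k-O|=2
\end{equation*}
at the four points. Each such pose determines its circle. Taking one
of them as the true pose gives $L_4\ge(N^3-6N^2)/12$.
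\end{example}

By Lemma~\ref{lem:pose}(ii), each triple of measurements is explained
by at most six poses, while a pose of consensus $a$ explains
$\binom a3$ triples. Together with Example~\ref{ex:ellipse}, this
proves the following statement.

\begin{theorem}
\label{thm:regular}
Every regular layout satisfies $L_a\le6\binom N3/\binom a3$, and in
particular $L_4\le N^3/4$. For every $N\ge7$, some regular layout has
$L_4\ge(N^3-6N^2)/12$.
\end{theorem}

\subsection{Independence of the constraints on generic layouts}

We now show that on a generic layout the parameter count is correct,
however the faulty readings are chosen. A \emph{pattern} is a finite
bipartite graph $G$ whose vertices are $m$ distinct poses and $n$
distinct measurements. Each of its $e$ edges joins a pose to a
measurement that the pose explains, but not every such pair needs to
be an edge. We write $\td(G)$ for the transcendence degree of the list
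of its vertices, and set
\begin{equation*}
\beta(G)=3m+5n-e .
\end{equation*}

\begin{proposition}
\label{prop:pattern}
If the coordinates of the $B_k$ and $P_k$ are algebraically
independent, then, whatever the readings, every pattern satisfies
$\td(G)\le\beta(G)$.
\end{proposition}

\begin{proof}
Take a counterexample $G$ with the fewest vertices and, among those,
the fewest edges. It is not empty.

\paragraph{Almost all the degrees are four}
Deleting a pose of degree $h$ lowers $\beta$ by $3-h$, and deleting a
measurement of degree $j$ lowers it by $5-j$. Whenever
Lemma~\ref{lem:pose}(iii) or Lemma~\ref{lem:measurement} applies to
the deleted vertex, $\td$ drops by no more than $\beta$, and we obtain
a smaller counterexample. Hence every vertex has degree at least four,
and \emph{the neighbours of each measurement of degree four are
aligned}.

Deleting an edge leaves $\td$ unchanged and raises $\beta$ by one, so
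minimality gives $\td(G)\le\beta(G)+1$. By hypothesis
$\td(G)\ge4n$. Therefore
\begin{equation*}
\max(4m,4n)\le e\le n+3m+1 ,
\end{equation*}
which leaves two possibilities:
\begin{align}
m&=n, & e&\in\{4n,4n+1\}, \label{eq:caseA}\\
m&=n+1, & e&=4n+4. \label{eq:caseB}
\end{align}

\paragraph{The vertices of degree four induce a forest}
Otherwise, let $v_1,\dots,v_{2r}$ be a shortest cycle among them,
numbered so that $v_1=g$ is a pose and $v_{2r}=M$ is a measurement.
Let $G'$ be $G$ with these vertices deleted. The cycle has no chord,
so each $v_i$ has exactly two neighbours in $G'$. We have removed $r$
poses, $r$ measurements and $6r$ edges, whence
$\beta(G)=\beta(G')+2r$.

We claim that $\td(g\mid G')=0$. The four neighbours of $M$, including
$g$, lie on a line $\Lambda$. Two of them belong to $G'$, so $G'$
determines $\Lambda$. Moreover, $g$ explains two measurements $M'$ and
$M''$ of $G'$. If $\Lambda$ is vertical, Lemma~\ref{lem:pose}(i)
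leaves at most two choices for $g$. If $\Lambda$ is a pivot line, then
$M$ is exceptional for it by Lemma~\ref{lem:aligned}(i). So at least
one of $M',M''$ is not exceptional, and the same lemma leaves at most
two choices for $g$. This proves the claim.

Now put back $v_2,\dots,v_{2r}$ in this order. Each has at least three
neighbours already present. By Lemmas~\ref{lem:pose}
and~\ref{lem:measurement}, each pose adds nothing to $\td$ and each
measurement adds at most two. Thus
\begin{equation*}
\td(G)\le\td(G')+2r\le\beta(G')+2r=\beta(G),
\end{equation*}
a contradiction.

\paragraph{Case~\eqref{eq:caseA} is impossible}
If $e=4n$, all the degrees are four and $G$ contains a cycle. If
$e=4n+1$, one pose and one measurement have degree five, so $n\ge5$.
The other $2n-2$ vertices have degree four and span at least
$4n-9>2n-2$ edges. They do not induce a forest.

\paragraph{Case~\eqref{eq:caseB} is impossible}
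Here $e=4m$, so every pose has degree four. Call a measurement
\emph{light} if it has degree four and \emph{heavy} otherwise, and let
there be $p$ light and $q$ heavy ones. Since $e=4n+4$, we have
$1\le q\le4$. Also $m=p+q+1$. The forest has $2p+q+1$ vertices and
$4p$ edges, so
\begin{equation}
\label{eq:light}
2p\le q\le4 .
\end{equation}

If $p=0$, then $m=q+1\le5$, while a heavy measurement has at least
five neighbours. So five poses explain four common measurements,
contrary to Lemma~\ref{lem:five}.

If $p=1$, then $m\le6$. A heavy measurement misses at most one pose,
so it shares at least three neighbours with the light one. If $p=2$,
then $q=4$ and $m=7$. The two light measurements share at most one
neighbour, since the forest has no cycle of length four. Their
neighbours therefore cover all seven poses, and again each heavy
measurement shares at least three neighbours with a light one.

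The neighbours of a light measurement are aligned. By
Lemma~\ref{lem:aligned}(ii), it can share three of them with at most
one heavy measurement. For $p\in\{1,2\}$ we thus get $q\le p$, which
contradicts~\eqref{eq:light}.
\end{proof}

\subsection{The exact number of indistinguishable trajectories}

We can now say exactly which consensus values can be reached
simultaneously.

\begin{theorem}
\label{thm:generic}
Consider a generic layout and integers $c_1,\dots,c_m\ge4$. There
exist readings and distinct poses $g_1=g_\star,g_2,\dots,g_m$ with
$c(g_i)\ge c_i$ for all $i$ if and only if
\begin{equation}
\label{eq:budget}
\sum_{i=1}^m(c_i-3)\le N-3 .
\end{equation}
In particular, $L_a=\lfloor(N-3)/(a-3)\rfloor$ for all $4\le a\le N$.
\end{theorem}

\begin{proof}
Choose $\frm V$ so that $g_\star$ has transcendence degree three over
the layout. Let $\Theta$ be the list of all the $B_k$ and $P_k$. Then
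$\td(\Theta,g_\star)=4N+3$, so $\td(\Theta)=4N$ and
Proposition~\ref{prop:pattern} applies.

\paragraph*{Necessity}
Form a pattern $G$ with the $m$ poses, all $N$ measurements, and $c_i$
edges at $g_i$. It contains $\Theta$ and $g_\star$, so
\begin{equation*}
4N+3\le\td(G)\le3m+5N-\sum_ic_i .
\end{equation*}
This is~\eqref{eq:budget}.

\paragraph*{Sufficiency}
Let $n_i=3+\sum_{j\le i}(c_j-3)$, so that $n_m\le N$. We build a chain
of distinct poses such that $\td(g_i\mid\Theta)=3$ and $g_i$ explains
the $c_i$ consecutive measurements ending with $M_{n_i}$. Start with
$g_1=g_\star$ and make the first $n_1=c_1$ readings correct.

Suppose that $g_1,\dots,g_i$ and $\rho_1,\dots,\rho_{n_i}$ have been
chosen, with $i<m$. Consider the map from poses to $\mathbb R^3$
\begin{equation*}
\Phi(g)=\bigl(|g(P_k)-B_k|^2\bigr)_{k=n_i-2}^{n_i}.
\end{equation*}
Its fibres are finite by Lemma~\ref{lem:pose}, so
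$\td(\Phi(g_i)\mid\Theta)=3$. By Sard's theorem its critical values
form a semialgebraic set of dimension at most two, defined over
$\Theta$. Hence $\Phi(g_i)$ is a regular value. The map $\Phi$ is
proper and not surjective, so its degree modulo two is zero, and the
fibre through $g_i$ has an even number of points. Choose
$g_{i+1}\ne g_i$ in this fibre. Then $\td(g_{i+1}\mid\Theta)=3$.

If $g_{i+1}=g_j$ for some $j<i$, then $g_j$ explains $M_{n_i}$ in
addition to its $c_j$ assigned measurements. The poses
$g_1,\dots,g_i$ then violate the necessity part, applied to the first
$n_i$ measurements. So $g_{i+1}$ is new. Choose the next $c_{i+1}-3$
readings so that it explains them. This completes the induction, and
any readings after the $n_m$-th can be arbitrary.

The formula for $L_a$ follows by taking every $c_i$ equal to $a$.
\end{proof}

\begin{remark}
With $s=N-a$ faults, Theorem~\ref{thm:generic} gives a unique pose
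exactly when $N\ge2s+4$, as the usual $2s$ rule predicts. Beyond that
threshold the ambiguity grows slowly. For instance, on a generic
layout with $N=100$ and up to $80$ faulty readings, at most five poses
remain, whereas enumerating triples only gives the bound $851$.
\end{remark}

\begin{remark}
The upper bound persists under small noise in the following sense. Fix
a generic layout, a bound on the readings and $\delta>0$. There is a
tolerance $\varepsilon>0$ such that any set of poses that contains
$g_\star$, is $\delta$-separated in $\mathbb C^2$, and whose members
each match $a$ readings within $\varepsilon$, has at most $L_a$
elements. Otherwise, take sets of $L_a+1$ such poses with
$\varepsilon\to0$. Poses and readings are bounded, and the limit of a
subsequence contradicts Theorem~\ref{thm:generic}.
\end{remark}

\section{Indistinguishability with arbitrary anchors}
\label{sec:anchors}

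A vehicle can randomise its own path, but it usually has no control
over the anchors. We show that in this situation the grid of
Example~\ref{ex:reflection} is the worst case, up to a constant. We
take $\frm V=\frm W$ and use two published results.
\begin{itemize}
\item \emph{Sunflower lemma}~\cite{erdosrado}: among more than
$6(q-1)^3$ distinct three-element sets, there are $q$ whose pairwise
intersections all equal one set, called the core.
\item \emph{Complex Szemer\'edi--Trotter theorem}~\cite{toth,zahl}:
given $n$ distinct complex lines in $\mathbb C^2$ and $r\ge2$, the
number of points on at least $r$ of them is $O(n^2/r^3+n/r)$.
\end{itemize}

Adapting a term of~\cite{riz}, if $g$ explains $M_k$ we call
$(k,g^{-1}(B_k))$ a \emph{virtual anchor} of $g$, with index $k$. The
point $g^{-1}(B_k)$ lies on the circle with centre $P_k$ and radius
$\rho_k$. A \emph{block} is a pose together with four of its virtual
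anchors. Two blocks are \emph{disjoint} if they have no virtual anchor
in common.

\begin{lemma}
\label{lem:blocks}
There is an absolute constant $K$ such that, for any distinct anchors,
a generic trajectory and any readings, a family of pairwise disjoint
blocks has at most $KN$ members.
\end{lemma}

\begin{proof}
Fix $q\ge7$ so large that $q$ independent trials with success
probability $1/64$ give at least three successes with probability
greater than $2/3$. Let $K=36q^3$, and suppose that a finite family
has more than $KN$ blocks. As long as some index occurs in at least
one and at most $K$ blocks, delete those blocks. At most $KN$ blocks
are deleted. We are left with a nonempty set $J$ of indices in use,
each occurring in more than $K$ blocks.

Blocks with a common index have different virtual anchors there, so
they have different poses. By Lemma~\ref{lem:pose}(ii), any three
indices occur together in at most six blocks. For $k\in J$, the blocks
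containing $k$ thus give more than $6q^3$ distinct triples of other
indices. Some $q$ of these triples form a sunflower. Its core has at
most one element, since $q>6$.

Put each element of $J$ in a set $R$ independently with probability
$1/4$. Let $S$ be the set of $k\in J\setminus R$ such that at least
three blocks containing $k$ have their other three indices in $R$.
The index $k$, the core of its sunflower and the $q$ petals are
disjoint, so
\begin{equation*}
\Pr(k\in S)>\frac34\cdot\frac14\cdot\frac23=\frac18 .
\end{equation*}
Taking expectations, some choice of $R$ has $2|S|>|R|$.

Let $V$ consist of all the anchors and of $P_l,\rho_l$ for $l\in R$.
For $k\in S$, the poses of the three blocks are algebraic over $V$ by
Lemma~\ref{lem:pose}. So are their virtual anchors with index $k$.
These are three distinct points on a circle with centre $P_k$, so
$P_k$ is algebraic over $V$ as well. Over the anchors, $V$ has
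transcendence degree at most $3|R|$, whereas the points $P_k$ with
$k\in R\cup S$ have transcendence degree $2|R|+2|S|>3|R|$. This is a
contradiction.
\end{proof}

\begin{theorem}
\label{thm:anchors}
There are absolute constants $\kappa_1,\kappa_2>0$ such that the
following holds for $4\le a\le N$. For any $N$ distinct anchors and a
generic trajectory,
\begin{equation*}
L_a\le\kappa_2\left(N^2/a^3+N/a\right).
\end{equation*}
If the anchors form a square grid, then
$L_a\ge\kappa_1(N^2/a^3+N/a)$ for every trajectory.
\end{theorem}

\begin{proof}
The lower bound is~\eqref{eq:grid}. For the upper bound, fix the
readings and take a maximal family of pairwise disjoint blocks. By
Lemma~\ref{lem:blocks}, it uses a set $\mathcal V$ of at most $4KN$
virtual anchors. By maximality, no pose has four virtual anchors
outside $\mathcal V$.

Each $(k,Q)\in\mathcal V$ defines the pivot line $z=B_k-wQ$, and these
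lines are distinct because the anchors are. A pose of consensus at
least $a$ lies on at least $a-3$ of them. For $a\ge5$, the complex
Szemer\'edi--Trotter theorem with $r=a-3\ge2a/5$ gives the bound.

For $a=4$, the pose lies on one of the lines, and it explains at least
two measurements that are not exceptional for that line. By
Lemma~\ref{lem:aligned}(i), each line carries at most $N$ such poses.
Hence $L_4\le4KN^2$.
\end{proof}

Table~\ref{tab:summary} collects the three regimes.

\begin{table}[t]
\centering
\caption{Largest value of $L_a$ in each class of layouts, with one
range from each of $N$ distinct anchors.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Class & $a=4$ & $4\le a\le N$\\
\midrule
Generic layout & $N-3$ & $\lfloor(N-3)/(a-3)\rfloor$\\
Generic trajectory & $\Theta(N^2)$ & $\Theta(N^2/a^3+N/a)$\\
Regular layout & $\Theta(N^3)$ & at most $6\binom N3/\binom a3$\\
\bottomrule
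\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

We have counted the planar trajectories that remain indistinguishable
when one range is collected from each anchor and some of the readings
are arbitrary. On a generic layout the count is exact, and each
further pose of consensus $a$ costs $a-3$ readings. Randomising the
trajectory alone does not give this protection, and a square grid of
anchors is then as bad as any placement, up to a constant factor.

Three questions are not settled here. We have not determined the
worst-case order for regular layouts when $a\ge5$. For anchors that
are heard repeatedly, we have given only a lower bound. Finally, the
parameter count suggests $\lfloor(N-6)/(a-6)\rfloor$ for generic
layouts in three dimensions, but our proof relies on the planar
description of aligned poses and does not cover that case.

\end{document}
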